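# Deep ReLU Networks with Weight Decay Are Hard to Train in Fixed Dimension at Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In every fixed input dimension, training a sufficiently wide two-layer ReLU network with weight decay is a convex program of polynomial size. Deep parallel networks are also known to have zero duality gap, which raises the question of whether they too have tractable convex reformulations. We show that they do not. For every depth $L\ge3$, minimum norm interpolation and regularized training are NP-hard on four-dimensional data, for both standard and parallel architectures, with no restriction on the widths. Without any complexity assumption, every linear, second-order cone or semidefinite formulation of the associated convex problem has size $2^{N^{\Omega(1)}}$ for some data with $N$ samples. For three layers in dimension six, we prove that the regularized objective is NP-hard to approximate within any constant factor.

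## 1 Introduction

Overparameterization can change the complexity of training. Fitting a two-layer ReLU network with a prescribed number of neurons is NP-hard even in the plane (Froese & Hertrich, 2023). If the bound on the width is replaced by weight decay, training becomes a second-order cone program, of polynomial size in every fixed dimension (Pilanci & Ergen, 2020).

Much work has aimed to extend this result to deep networks. Wang, Ergen & Pilanci (2023) proved that deep ReLU networks with enough parallel branches have zero duality gap, so that training them is equivalent to a convex problem. They left the complexity of that problem open. Ergen & Pilanci (2021; 2023) gave finite convex programs for three-layer parallel networks and for deeper path-regularized ones. These take polynomial time when the dimension and the hidden widths are all constant, since the widths enter the exponent. Myrisiotis (2026) treats unregularized networks of constant size.

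The existing lower bounds do not decide whether this dependence on the widths is necessary. Those for wide regularized networks require growing dimension and already apply to two layers (Bach, 2017; Wang & Pilanci, 2023). Those in fixed dimension rely on a limited number of neurons (Froese & Hertrich, 2023; Bertschinger et al., 2023; Lee, 2026). We show that a third layer causes hardness even when the dimension is fixed and neurons are unlimited.

### 1.1 Contributions

Our results hold for scalar outputs, for both architectures, and for unrestricted widths.

- For every $L\ge3$, **training is NP-hard in dimension four**. In particular, so is solving the convex dual problem of Wang, Ergen & Pilanci.
- For every $L\ge3$, **semidefinite formulations need size $2^{N^{\Omega(1)}}$** in dimension four. This bound is unconditional.
- For $L=3$ in dimension six, **constant-factor approximation is NP-hard**. It is hard even to tell whether the optimal objective is close to $0$ or close to that of the zero network.

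| | $L=2$ | $L=3$ | $L>3$ |
|---|---|---|---|
| **training time** | | | |
| previous work | polynomial | open | open |
| this paper | | NP-hard, within any constant factor | NP-hard |
| **size of the convex program** | | | |
| previous work | polynomial | open | open |
| this paper | | $2^{N^{\Omega(1)}}$ | $2^{N^{\Omega(1)}}$ |

*Table 1: Regularized training of $L$-layer ReLU networks in fixed dimension with unrestricted widths.*

### 1.2 Notations

Let $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and
$$\Lambda(t)=(t+1)_+-2t_++(t-1)_+=(1-|t|)_+ .$$
The data are $X\in\mathbb Q^{N\times d}$ and $y\in\mathbb Q^N$, and $f(X)$ lists the values of $f$ on the rows of $X$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{dist}_\infty$ is distance in the entrywise maximum norm. Expectations over finite sets are uniform. A function on $\mathbb R^r$ is *additive* if it has the form $\sum_i\phi_i(\xi_i)$.

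### 1.3 Motivations and Background

Call an $L$-layer ReLU network a *unit network* if each weight matrix has Frobenius norm at most one. Allowing all widths, define
$$\mathcal C_L(X)=\operatorname{conv}\{f(X): f\text{ is an $L$-layer unit network}\}.$$
For parallel networks, the strong duality theorem of Wang, Ergen & Pilanci identifies the minimum norm interpolation value with
$$D=\max_\lambda\ \lambda^Ty\quad\text{s.t.}\quad \lambda^Tv\le L/2\ \text{ for all }v\in\mathcal C_L(X).\tag{1}$$
The feasible set is a multiple of the polar of $\mathcal C_L(X)$. The same set matters for standard networks, because minimizing a linear loss under a weight budget is linear optimization over a multiple of $\mathcal C_L(X)$.

A *semidefinite formulation of size $K$* expresses a convex set as an affine image of an affine section of the cone of $K\times K$ positive semidefinite matrices. Linear and second-order cone formulations are special cases. By enumerating activation patterns, Pilanci & Ergen (2020) obtain such a formulation of $\mathcal C_2(X)$ with size $N^{O(d)}$. We ask:

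> *In fixed dimension, does $\mathcal C_L(X)$ have a formulation of polynomial size for $L\ge3$?*
>
> *Can wide deep networks be trained in polynomial time by any method?*

### 1.4 Organization

Section 2 defines the training problems and states the main result. Section 3 treats arbitrary depth, and Section 4 treats approximation at depth three. The appendices state the results that we cite and contain all proofs.

## 2 Standard and parallel architectures

We use the bias-free models of Wang, Ergen & Pilanci. A *standard* network is
$$h_0(x)=x,\qquad h_l(x)=(W_l^Th_{l-1}(x))_+\quad(l<L),\qquad f(x)=W_L^Th_{L-1}(x)\in\mathbb R .$$
Its *norm* is $\rho=\prod_l\|W_l\|_F$, and its regularizer is $\Omega=\frac12\sum_l\|W_l\|_F^2$.

A *parallel* network is a finite sum of standard networks, called branches, each having one neuron in its last hidden layer. Its norm $\rho$ is the sum of the norms of its branches. Its regularizer is $\Omega=\frac12\sum_{j,l}\|W_{l,j}\|_F^L$, for which strong duality holds.

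By the AM–GM inequality,
$$\Omega\ge\tfrac L2\rho^\theta,\qquad \theta=2/L\ \text{(standard)},\quad\theta=1\ \text{(parallel)}.\tag{2}$$
Rescaling the layers achieves equality without changing $f$. For either architecture we consider
$$P=\inf\{\Omega: f(X)=y\},\qquad P_\beta=\inf\Big\{\tfrac1N\|f(X)-y\|^2+\beta\,\Omega\Big\},$$
where the infima range over all widths and $\beta>0$ is part of the input.

**Theorem 1 (main result).** *There are absolute constants $c_1,c_2>0$ such that the following hold for both architectures.*

1. *For every $L\ge3$ and $d=4$, it is NP-hard to approximate $P$ or $P_\beta$ within a factor $1+N^{-c_1}/L$.*
2. *For infinitely many $N$ there is $X\in\mathbb Q^{N\times4}$ such that, for every $L\ge3$, all semidefinite formulations of $\mathcal C_L(X)$ and of its polar have size at least $2^{N^{c_2}}$.*
3. *For $L=3$ and $d=6$, it is NP-hard to approximate $P_\beta$ within any constant factor. Moreover, semidefinite formulations of polynomial size cannot approximate $\mathcal C_3(X)$ within any constant factor.*

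Theorem 1 collects Theorems 2–5 below. Their proofs share two lemmas.

**Lemma 1.**

*(a) Every standard network equals a parallel network of no larger norm. The output vectors of parallel networks of norm at most $\rho$ form the set $\rho\,\mathcal C_L(X)$.*

*(b) Let $g_j(x)=\sum_mc_{jm}(w_m^Tx)_+$ with $\sum_m\|w_m\|\max_j|c_{jm}|\le H$. Then $\sum_j\pi_j(g_j)_+$ is a standard three-layer network of norm at most $H\sum_j|\pi_j|$. If all $\pi_j\ge0$, the same holds at every depth $L\ge3$.*

The second lemma explains how we constrain a network whose width is unlimited. We repeat one pattern in many small cells of an irregular grid. An axis-parallel neuron can serve a whole row of cells, while an oblique neuron meets very few of them. A two-layer network of moderate norm is therefore almost additive on a typical cell.

**Lemma 2.** *Let $r,k,n\ge2$ be integers, and put $S=5r^2nk^5$ and $R=S(rk^5+1)$. In time polynomial in $r$ and $k$, one can find sets $A_1,\dots,A_r\subseteq[rk^5]$ of size $k$ with the following property. Define the cells*
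$$Q_p=Sp+[0,n]^r\subseteq[1,R-1]^r,\qquad p\in A_1\times\dots\times A_r .$$
*Suppose $g(\xi)$ is an affine function plus $\sum_mc_m(w_m^T\xi+b_m)_+$, where $\sum_m|c_m|\|w_m\|\le\nu$. Then there are additive functions $g_p$ such that*
$$\mathbb E_p\sup_{Q_p}|g-g_p|\le\frac{2rn\nu}{k^2}.$$

Crossing ridge functions also appear in the reduction of Froese & Hertrich (2023), where the neuron budget forces them to be used.

## 3 Networks of arbitrary depth

### 3.1 Reduction to three layers

A unit network is $1$-Lipschitz. If it nearly attains this bound, its layers are nearly of rank one. This observation is used by Golowich et al. (2018) and Timor et al. (2023). We need a sharper form, in which the errors of the first three layers multiply.

**Lemma 3.** *Let $f$ be a unit network of depth $L\ge3$. Let $u_0$ be a unit vector with $f(u_0)\ge1-\Delta>0$. Put $u_l=h_l(u_0)/\|h_l(u_0)\|$ for $l=1,2$, and $\gamma=f(u_0)/\|h_2(u_0)\|\le1$. Then*
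$$\|W_l^T(I-u_{l-1}u_{l-1}^T)\|_F\le\sqrt{2\Delta}\qquad(l=1,2,3).$$
*Moreover, if $x=\tau u_0+z$ with $\tau\ge0$ and $z\perp u_0$, then*
$$|f(x)-\gamma\,u_2^Th_2(x)|\le(2\Delta)^{3/2}\|z\|.$$

We will encode a combinatorial problem at an amplitude proportional to $\Delta$. Since $3/2>1$, additional layers give no advantage at that scale.

### 3.2 A four-dimensional data matrix

Given $n\ge4$, set $\eta=1/(100n^5)$ and $k=2000n^2/\eta$. Apply Lemma 2 with $r=2$, and set
$$H=68Rkn,\qquad\delta=\frac{\eta^3}{3000H^3},\qquad\kappa=\delta H\le\eta .$$
All these numbers have numerators and denominators bounded by a polynomial in $n$.

Write inputs as $x=(\tau,z)\in\mathbb R\times\mathbb R^3$. For $\xi\in\mathbb R^2$, let $z(\xi)=(\xi_1,\xi_2,R)/(3R)$, and put $z_{p,a,b}=z(Sp+(a,b))$. The matrix $X_n$ has the following rows:

- the *anchor* $(1,0)$;
- the *corners* $(0,e_i)$ and $(\delta,e_i)$, for $i\in[3]$;
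- the *grid points* $(q\delta,z_{p,a,b})$, for $q\in[3]$, $p\in A_1\times A_2$ and $a,b\in[n]$.

There are $7+3k^2n^2=O(n^{16})$ rows. For a vector $v$ indexed by them, define an affine function $\Delta$ and a linear map $M$ into $\mathbb R^{n\times n}$ by
$$\Delta(v)=\big(1-v(1,0)\big)+\sum_{i=1}^3\Big(1-\frac{v(\delta,e_i)-v(0,e_i)}\delta\Big),$$
$$M(v)_{ab}=\mathbb E_p\,\frac{v(\delta,z_{p,a,b})-2v(2\delta,z_{p,a,b})+v(3\delta,z_{p,a,b})}\delta .$$
We compare $M(v)$ with the polytope
$$\mathcal B_n=\operatorname{conv}\big\{(\mathbf 1[\phi_a=\psi_b])_{a,b\in[n]}:\ \phi,\psi\in\mathbb Z^n\big\},$$
which contains $0$.

For a coloring $\chi\in[3]^n$, define a label vector $y^\chi$. It equals $\tau$ at the anchor and the corners, and
$$y^\chi(q\delta,z_{p,a,b})=\delta\,(q-2+\chi_a-\chi_b)_+ .$$
Thus $\Delta(y^\chi)=0$ and $M(y^\chi)_{ab}=\mathbf 1[\chi_a=\chi_b]$.

**Proposition 1.** *For every $L\ge3$, each convex combination of the vectors $y^\chi$ is the output of a standard $L$-layer network of norm at most $1+\kappa$.*

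Conversely, no network with small $\Delta$ can move $M$ far from $\mathcal B_n$, whatever its depth and widths.

**Proposition 2.** *For every $L\ge3$ and $v\in\mathcal C_L(X_n)$, the entries of $M(v)$ lie in $[-2,2]$, and*
$$\operatorname{dist}_\infty(M(v),\mathcal B_n)\le\frac\eta\kappa\,\Delta(v).$$

### 3.3 Lower bounds on time and size

The polytope $\mathcal B_n$ encodes graph coloring, a classical source of hardness for training (Blum & Rivest, 1992).

**Theorem 2.** *Given a graph $G_0$ on $n-3$ vertices, one can compute in polynomial time a submatrix $X$ of rows of $X_n$ and labels $y$ such that, for every $L\ge3$:*

- *if $G_0$ is 3-colorable, a standard network of norm at most $1+\kappa$ satisfies $f(X)=y$;*
- *otherwise, every standard or parallel network with $\|f(X)-y\|_\infty\le\kappa\delta$ has norm greater than $1+2\kappa$.*

*Consequently, part 1 of Theorem 1 holds.*

The network in the first case has hidden widths at most $N,6,1,\dots,1$, so hardness also holds for any prescribed widths at least this large. Under the constraint $\rho\le1+\kappa$, the theorem rules out every multiplicative approximation of the training loss, unless $\mathrm P=\mathrm{NP}$. Since $P=D$ for parallel networks, it also shows that the convex problem (1) is NP-hard.

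The next bound allows unlimited computation in constructing the convex program.

**Theorem 3.** *For all sufficiently large $n$ and all $L\ge3$, every semidefinite formulation of $\mathcal C_L(X_n)$, or of its polar, has size at least $2^{n^{1/7}}$.*

## 4 Approximation for three-layer networks

At depth three, hardness does not depend on asking for high accuracy.

A *3XOR system* is a list of equations $s_as_bs_c=y_e$, with $y_e\in\{\pm1\}$ and distinct $a,b,c\in[n]$, in unknowns $s\in\{\pm1\}^n$. Its *bias* is $F(s)=\mathbb E_e\,y_es_as_bs_c$. We list each equation in all six orders of its variables, which leaves $F$ unchanged.

Fix $0<\varepsilon\le1/18$, and apply Lemma 2 with $r=5$ and $k=\lceil n^2/\varepsilon\rceil$. For each cell $p$, each equation $e$ on $(a,b,c)$, and each $\sigma\in\{\pm1\}^2$, create the sample
$$x=(\xi/R,\,1)\in\mathbb Q^6,\qquad \xi=Sp+\Big(a,\,b,\,c,\,1+\frac{\sigma_1}n,\,1+\frac{\sigma_2}n\Big),\tag{3}$$
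with label $y_e\sigma_1\sigma_2$. Put $\rho_0=410knR$.

**Proposition 3.**

*(a) For every $s\in\{\pm1\}^n$, some standard three-layer network $f_s$ of norm at most $\rho_0$ takes the value $s_as_bs_c\sigma_1\sigma_2$ at every point of the form (3).*

*(b) If $\max_sF(s)\le\varepsilon$, then every standard or parallel three-layer network of norm $\rho$ satisfies*
$$\tfrac1N|y^Tf(X)|\le4\cdot10^4\,\varepsilon\rho/\rho_0 .$$

For labels in $\{\pm1\}$ the zero network has objective $1$, so $0\le P_\beta\le1$.

**Theorem 4.** *Let $L=3$, $d=6$ and $y\in\{\pm1\}^N$. For either architecture and every fixed $\zeta\in(0,1/2)$, it is NP-hard to distinguish $P_\beta\le\zeta$ from $P_\beta\ge1-\zeta$. This remains true if every layer has unpenalized biases.*

**Theorem 5.** *For every $C\ge1$ there is a sequence of matrices $X\in\mathbb Q^{N\times6}$, with $N\to\infty$, such that every convex set $\mathcal C'$ with*
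$$\mathcal C_3(X)\subseteq\mathcal C'\subseteq C\cdot\mathcal C_3(X)$$
*requires semidefinite formulations of size $N^{\omega(1)}$.*

## 5 Conclusion

In fixed dimension, wide regularized ReLU networks are tractable at depth two and intractable at every larger depth. Parallel branches remove the duality gap, but the resulting convex problem is NP-hard and has no small semidefinite formulation. Efficient convex methods for deep networks must therefore restrict the widths, assume more about the data, or change the training problem.

Several questions remain. Our results do not cover $d=2$ or $d=3$. For $L\ge4$ we use the absence of biases and obtain only an inverse-polynomial gap in $P$ and $P_\beta$. We do not know whether Theorem 4 extends to every fixed depth.

## A Background on hardness and semidefinite formulations

Besides the NP-hardness of 3-coloring, we use the following results.

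**Fact 1 (Håstad, 2001).** For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish 3XOR systems with $\max F\ge1-\varepsilon$ from those with $\max F\le\varepsilon$.

**Fact 2 (Grigoriev, 2001; Schoenebeck, 2008).** For every $\varepsilon\in(0,1/2)$ and every even $t$, there is a 3XOR system with $\max F\le\varepsilon$ such that $\frac12-F$ is not, on the cube, a sum of squares of polynomials of degree at most $t/2$.

The *psd rank* of a nonnegative matrix is the least $K$ for which its entries can be written as $\operatorname{tr}(U_iV_j)$ with $K\times K$ matrices $U_i,V_j\succeq0$. A *degree-$t$ pseudo-density* is a function $\mu:\{\pm1\}^m\to\mathbb R$ with $\mathbb E\mu=1$ and $\mathbb E\mu g^2\ge0$ whenever $\deg g\le t/2$. For $\Phi:\{\pm1\}^m\to[0,\infty)$, let $\Phi^{(n)}$ be the matrix with entries $\Phi(s_I)$, indexed by the $m$-element sets $I\subseteq[n]$ and by $s\in\{\pm1\}^n$.

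**Fact 3 (Lee, Raghavendra & Steurer, 2015, Theorems 1.8, 3.8 and 5.3).** Let $n\ge2m$.

(a) If $t$ is even and $\Phi$ is not a sum of squares of polynomials of degree at most $t/2$, then $\Phi^{(n)}$ has psd rank at least $c_\Phi(n/\log n)^{t/4}$. Here $c_\Phi>0$ depends only on $\Phi$.

(b) Suppose $\Phi\le1$, and a degree-$t$ pseudo-density satisfies $\mathbb E\mu\Phi<-\varepsilon$ with $\varepsilon\in(0,1]$. Then, for an absolute constant $c>0$, the psd rank of $\Phi^{(n)}$ is at least
$$\Big(\frac{c\,\varepsilon n}{t\,m^2\|\mu\|_\infty\log n}\Big)^{t/4}\Big(\frac\varepsilon{\|\mu\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\Phi}.$$

(c) For odd $m\ge3$, there is a degree-$m$ pseudo-density with $\mathbb E\,\mu(s)(\sum_is_i)^2=0$ and $\|\mu\|_\infty\le m^{3/2}$.

We also use the standard factorization argument (Fiorini et al., 2012; Gouveia et al., 2013).

**Lemma 4.** *Suppose a convex set has a semidefinite formulation of size $K$. If the affine functions $\ell_i$ are nonnegative on it and the points $v_j$ belong to it, then $(\ell_i(v_j))_{ij}$ has psd rank at most $K+1$.*

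*Proof.* Let $Z\mapsto\pi(Z)$ be the affine map of the formulation. By restricting to the range of a feasible matrix of maximal rank, we may assume that some feasible $Z$ is positive definite. Semidefinite duality then gives $U_i\succeq0$ and $b_i\ge0$ with $\ell_i(\pi(Z))=\operatorname{tr}(U_iZ)+b_i$ for all feasible $Z$. Choose feasible $Z_j$ with $\pi(Z_j)=v_j$, and use the factors $U_i\oplus b_i$ and $Z_j\oplus1$. ∎

## B Proofs of main results for arbitrary depth

### B.1 Proof of Proposition 1

For $i\in\{1,2\}$ and $t\in[0,R]$, consider the neuron $N_{i,t}(\tau,z)=(3Rz_i-3tz_3)_+$. Its weight vector has norm at most $3\sqrt2R$. At $z=z(\xi)$ it equals $(\xi_i-t)_+$. At each $z\in\{0,e_1,e_2,e_3\}$ its value does not depend on $t$.

Therefore $\Lambda_{i,t}=N_{i,t-1}-2N_{i,t}+N_{i,t+1}$ equals $\Lambda(\xi_i-t)$ at $z(\xi)$, and it vanishes at the anchor and the corners. Its absolute coefficients, multiplied by the corresponding weight norms, sum to at most $12\sqrt2R\le17R$. Define
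$$g_\chi=\tau_++\delta\sum_{p_1\in A_1}\sum_{a\in[n]}(\chi_a-2)\Lambda_{1,Sp_1+a}-\delta\sum_{p_2\in A_2}\sum_{b\in[n]}\chi_b\Lambda_{2,Sp_2+b}.$$
Then $(g_\chi(X_n))_+=y^\chi$. All the $g_\chi$ use the same $6kn+1$ neurons, and $|\chi_a-2|\le1$, $|\chi_b|\le3$. Lemma 1(b) gives the norm bound $1+\delta\cdot17R\cdot kn(1+3)=1+\kappa$. ∎

### B.2 Proof of Proposition 2

Both assertions are preserved by convex combinations, so let $v=f(X_n)$ for a unit network $f$. Write $\Delta=\Delta(v)=\Delta_0+\dots+\Delta_3$, where $\Delta_0$ is the anchor term.

Since $f$ is $1$-Lipschitz and $f(0)=0$, every $\Delta_i$ is nonnegative and $|M(v)_{ab}|\le2$. As $0\in\mathcal B_n$, this proves the proposition when $\Delta\ge2\kappa/\eta$. From now on assume $\Delta<2\kappa/\eta\le1/2$. Put $\epsilon=\sqrt{2\Delta}$, and use the notation of Lemma 3 with $u_0=(1,0)$.

**Step 1: the first layer is mostly linear on the grid points.** Let $w_m=(w_{m,0},\dots,w_{m,3})$ be the columns of $W_1$. Define
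$$I_0=\{m:w_{m,0}<0\},\qquad I_i=\{m:w_{m,0}\ge0,\ \delta w_{m,0}+w_{m,i}<0\}\quad(i\in[3]),$$
and let $I=I_0\cup\dots\cup I_3$.

Neurons in $I_0$ vanish at the anchor. For $i\ge1$, neurons in $I_i$ vanish at both $(0,e_i)$ and $(\delta,e_i)$. The map from $h_1$ to $f$ is $1$-Lipschitz and fixes $0$. Hence, for $i=0,\dots,3$,
$$(1-\Delta_i)^2\le\sum_{m\notin I_i}w_{m,0}^2\le1-\sum_{m\in I_i}\|w_m\|^2 .$$
Summing over $i$ gives
$$\sum_{m\in I}\|w_m\|^2\le\epsilon^2.\tag{4}$$
If $m\notin I$, then $w_m^Tx\ge0$ on the region $\mathcal D=[\delta,\infty)\times\operatorname{conv}\{0,e_1,e_2,e_3\}$. This region contains the anchor and every point $(q\delta,z(\xi))$ with $q\in[3]$ and $\xi\in[0,R]^2$.

**Step 2: the second layer puts little weight on $I$.** On $\mathcal D$, the $j$-th second-layer preactivation has the form
$$g_j(x)=\ell_j(x)+\sum_{m\in I}(W_2)_{mj}(w_m^Tx)_+,\tag{5}$$
with $\ell_j$ linear. Let $\nu_j=\sum_{m\in I}|(W_2)_{mj}|\,\|w_m\|$.

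Since $\|h_1(u_0)\|\ge1-\Delta\ge1/2$, (4) shows that the restriction of $u_1$ to $I$ has norm at most $2\epsilon$. By Lemma 3, $W_2$ is within Frobenius distance $\epsilon$ of $u_1u_1^TW_2$. The rows of $W_2$ indexed by $I$ therefore form a matrix of Frobenius norm at most $3\epsilon$. Using (4) and Cauchy–Schwarz twice,
$$\sum_ju_{2,j}\nu_j\le3\epsilon^2=6\Delta.\tag{6}$$

**Step 3: one second-layer neuron.** Fix $j$ with $u_{2,j}>0$, and let $\alpha_j=g_j(u_0)>0$. The sum in (5) is $\nu_j$-Lipschitz and vanishes at $0$. Thus $|\ell_j(u_0)-\alpha_j|\le\nu_j$, and for $z=z_{p,a,b}$,
$$|g_j(2\delta\pm\delta,z)-g_j(2\delta,z)\mp\delta\alpha_j|\le2\delta\nu_j .$$
So the second difference of $(g_j)_+$ at $z$, divided by $\delta$, is within $4\nu_j$ of
$$\alpha_j\Lambda\Big(\frac{g_j(2\delta,z)}{\delta\alpha_j}\Big).\tag{7}$$

By (5), Lemma 2 applies to $\xi\mapsto g_j(2\delta,z(\xi))$ with $\nu=\nu_j/(3R)$. Replace this function in (7) by its additive approximation on each cell. Since (7) is $(1/\delta)$-Lipschitz in the value of $g_j$, its average over the cells changes by at most $4n\nu_j/(3\delta Rk^2)$.

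After this replacement, each cell contributes a matrix $\alpha_j\big(\Lambda(\phi_a-\psi_b)\big)_{ab}$ with $\phi,\psi\in\mathbb R^n$. For $t$ uniform on $[0,1]$,
$$\Lambda(\phi_a-\psi_b)=\Pr\big[\lfloor\phi_a+t\rfloor=\lfloor\psi_b+t\rfloor\big],$$
which is the random binning identity (see Rahimi & Recht, 2007). The matrix therefore lies in $\alpha_j\mathcal B_n$, and
$$\operatorname{dist}_\infty\big(M((g_j(X_n))_+),\,\alpha_j\mathcal B_n\big)\le\nu_j\Big(4+\frac{4n}{3\delta Rk^2}\Big).\tag{8}$$

**Step 4: summation.** Every grid point has $\|z\|\le1$. By Lemma 3, $f$ differs from $\gamma\sum_ju_{2,j}(g_j)_+$ by at most $\epsilon^3$ at these points. Also $\gamma\sum_ju_{2,j}\alpha_j=f(u_0)\le1$, and $0\in\mathcal B_n$. Combining (6) and (8),
$$\operatorname{dist}_\infty(M(v),\mathcal B_n)\le\frac{4\epsilon^3}\delta+24\Delta+\frac{8n\Delta}{\delta Rk^2}
=\frac\Delta\kappa\Big(8\sqrt2\,H\sqrt\Delta+24\kappa+\frac{544n^2}k\Big).$$
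We have $H^2\Delta\le2\delta H^3/\eta=\eta^2/1500$. Each of the three terms in parentheses is thus at most $\eta/3$. ∎

### B.3 Proof of Theorem 2

Let $G=([n],E)$ be a graph with a clique $T$ of size two or three. List each edge once, as an ordered pair. Define the affine function
$$\Pi_G(M)=3n\Big[\sum_a(1-M_{aa})+\sum_{(a,b)\in E}M_{ab}\Big]+\sum_a\Big(1-\sum_{b\in T}M_{ab}\Big).$$
It is $4n^3$-Lipschitz in the entrywise maximum norm. It has the following property:

> $(*)$ At $M=(\mathbf 1[\phi_a=\psi_b])$, we have $\Pi_G(M)=0$ if $\phi=\psi$ is a proper coloring of $G$ with exactly $|T|$ colors. Otherwise $\Pi_G(M)\ge1$.

To see this, note that the bracket is a nonnegative integer and the last sum is at least $-2n$. So $\Pi_G\ge1$ unless the bracket vanishes. If it vanishes, then $\phi=\psi$ is a proper coloring, and the last sum counts the vertices whose color does not occur on $T$.

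**The instance.** Let $G$ be the disjoint union of $G_0$ and a triangle $T$. Keep the anchor, the corners, and the grid points for which $a=b$, or $(a,b)\in E$, or $b\in T$. Label the anchor and the corners by $\tau$. Label a retained grid point by $\delta\,\mathbb E(q-2+\chi_a-\chi_b)_+$, where the law of $(\chi_a,\chi_b)$ is specified as follows:

- the vertices of $T$ have the fixed colors $1,2,3$;
- every other vertex has a uniform color;
- the ends of an edge of $G_0$ have a uniform ordered pair of distinct colors.

The quantity $\Pi_G(M(y))$ involves only retained rows. It equals $0$, because $M(y)_{ab}=\Pr[\chi_a=\chi_b]$.

**Colorable graphs.** Take a proper 3-coloring of $G_0$, and apply all six permutations of the colors to it while keeping the colors of $T$ fixed. The average of the six vectors $y^\chi$ agrees with $y$ on the retained rows. Proposition 1 gives the required network.

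**Non-colorable graphs.** Now $\Pi_G\ge1$ on $\mathcal B_n$, by $(*)$. Suppose $f$ has norm at most $1+2\kappa$ and fits $y$ within $\kappa\delta$. By Lemma 1(a),
$$v=f(X_n)/(1+2\kappa)\in\mathcal C_L(X_n).$$
Each of the four terms of $\Delta(v)$ is at most $1-\frac{1-2\kappa}{1+2\kappa}\le4\kappa$. Proposition 2 gives $\Pi_G(M(v))\ge1-64n^3\eta$.

On retained pairs, $M(f(X_n))$ is within $4\kappa$ of $M(y)$. It is also within $4\kappa$ of $M(v)$, because $|M(v)_{ab}|\le2$. Hence $\Pi_G(M(v))\le32n^3\kappa\le32n^3\eta$. The two bounds contradict $96n^3\eta<1$.

**The objective values.** By (2), the two cases give
$$P\le\tfrac L2(1+\kappa)^\theta\qquad\text{and}\qquad P\ge\tfrac L2(1+2\kappa)^\theta .$$
Take $\beta=(\kappa\delta)^2/(LN)$. A network that misses some label by more than $\kappa\delta$ has loss greater than $\beta L\ge\beta\frac L2(1+2\kappa)^\theta$. So $P_\beta/\beta$ satisfies the same two bounds.

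The ratio of these bounds is at least $(1+\kappa/2)^{2/L}\ge1+\kappa/(2L)$. Finally, $N\ge n$ and $1/\kappa$ is polynomial in $n$, so $\kappa/2>N^{-c_1}$ for an absolute constant $c_1$. ∎

### B.4 Proof of Theorem 3

Let $G$ be the graph on $[n]$ whose only edge is $T=\{n-1,n\}$. Let $m$ be the least odd integer with $m\ge n^{1/7}+1$. For $I\subseteq[n-2]$ with $|I|=m$, define
$$\Gamma_I(M)=\sum_{a,b\in I}(2M_{ab}-1)-1+n^2\,\Pi_G(M).$$

We check that $\Gamma_I\ge0$ on the matrices generating $\mathcal B_n$. If $\Pi_G(M)\ge1$, then $\Gamma_I(M)\ge n^2-m^2-1\ge0$. Otherwise $(*)$ gives $2M_{ab}-1=s_as_b$ for some signs $s$. In that case
$$\Gamma_I(M)=\Big(\sum_{a\in I}s_a\Big)^2-1\ge0,$$
because $m$ is odd.

The function $\Gamma_I$ is $5n^5$-Lipschitz. By Proposition 2, for any constant $b\ge0$ the affine function
$$\ell_I(v)=\Gamma_I\big((1+\kappa)M(v)\big)+5n^5\Big(2\kappa+\frac\eta\kappa\Delta(v)\Big)+b$$
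is nonnegative on $\mathcal C_L(X_n)$.

For $s\in\{\pm1\}^{n-2}$, set $\chi_a=(3+s_a)/2$ for $a\le n-2$, and set $\chi_{n-1}=1$, $\chi_n=2$. By Proposition 1, $v_s=y^\chi/(1+\kappa)$ lies in $\mathcal C_L(X_n)$. We have $\Delta(v_s)=4\kappa/(1+\kappa)$. The middle term of $\ell_I(v_s)$ is therefore independent of $I$ and $s$, and it is at most $30n^5\eta<1/2$. Choose $b$ so that the last two terms sum to $1/2$. Then
$$\ell_I(v_s)=m^2\,\Phi(s_I),\qquad\Phi(s_1,\dots,s_m)=\frac{(\sum_is_i)^2-1/2}{m^2}\in\Big[\frac1{2m^2},\,1\Big].$$

The pseudo-density of Fact 3(c) gives $\mathbb E\mu\Phi=-1/(2m^2)$. Apply Fact 3(b) with $t=m$ and $\varepsilon=1/(4m^2)$. The matrix $(\ell_I(v_s))$ has psd rank at least
$$\Big(\frac{c\,(n-2)}{4m^{13/2}\log n}\Big)^{m/4}m^{-O(1)}.$$
The base tends to infinity, so this exceeds $2^m$ for large $n$. Lemma 4 gives the bound for $\mathcal C_L(X_n)$.

For the polar, note that $\mathcal C_L(X_n)$ is symmetric about $0$, so $\ell_I(0)\ge\ell_I(v_s)/2>0$. We can thus write $\ell_I(v)=\ell_I(0)(1-\lambda_I^Tv)$ with $\lambda_I$ in the polar. Apply Lemma 4 to the points $\lambda_I$ and the functions $\lambda\mapsto1-\lambda^Tv_s$. Transposition and positive scaling of rows preserve psd rank, so the same bound follows. ∎

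## C Proofs of main results for three-layer networks

### C.1 Proof of Proposition 3(a)

For $t\in[0,R]$, the function $(\xi_i-t)_+=(Rx_i-tx_6)_+$ is a neuron of weight norm at most $\sqrt2R$. Expand each $\Lambda$ below into three such neurons:
$$g=\sum_{i=1}^3\sum_{p_i\in A_i}\sum_{a\in[n]}s_a\Lambda(\xi_i-Sp_i-a)+\sum_{i=4}^5\sum_{p_i\in A_i}\sum_{\sigma=\pm1}\sigma\,\Lambda\big(n(\xi_i-Sp_i-1)-\sigma\big).$$
The absolute coefficients, multiplied by the weight norms, sum to at most $(12kn+16kn)\sqrt2R\le40knR$.

At the point (3), $g=s_a+s_b+s_c+\sigma_1+\sigma_2$. Checking the six possible values of $g$ shows that the product of these five signs equals
$$-1+(g+5)_+-2(g+3)_++2(g+1)_+-2(g-1)_++2(g-3)_+ .$$
The neuron $(x_6)_+=1$ supplies the constants. Lemma 1(b) applies with $H=41knR$ and $\sum_j|\pi_j|=10$. ∎

### C.2 Proof of Proposition 3(b)

By Lemma 1(a), it suffices to treat one branch $(g)_+$ of norm one. As a function of $\xi$, $g$ is a sum of neurons as in Lemma 2, with $\nu=1/R$ and no linear term. Let $g_p$ be its additive approximations and let $E_p=\sup_{Q_p}|g-g_p|$. Then
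$$\mathbb E_pE_p\le\frac{10n\nu}{k^2}\le\frac{10\varepsilon\nu}{kn}.\tag{9}$$
Let $C_p=|\mathbb E_{e,\sigma}\,y_e\sigma_1\sigma_2\,g(\xi)_+|$ be the correlation in cell $p$.

Call the cell *active* if $g$ has a zero in $Q_p$. On an inactive cell, $g_+$ is identically $g$ or identically $0$. Additive functions have zero correlation with the labels, since each summand is independent of $\sigma_1$ or of $\sigma_2$. Thus $C_p\le E_p$ on inactive cells.

**Step 1: decoupling.** The polynomial $F$ is odd and multilinear, so $|F|\le\varepsilon$ on $[-1,1]^n$. Because every equation is listed in all six orders,
$$\mathbb E_e\,y_e\alpha_a\alpha'_b\alpha''_c=\frac1{48}\sum_{\iota\in\{\pm1\}^3}\iota_1\iota_2\iota_3\,F(\iota_1\alpha+\iota_2\alpha'+\iota_3\alpha'').$$
For $\alpha,\alpha',\alpha''\in[-1,1]^n$, this is at most $8\cdot27\varepsilon/48=4.5\varepsilon$ in absolute value. Splitting complex exponentials into real and imaginary parts gives
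$$\big|\mathbb E_e\,y_e\cos(\phi_a+\phi'_b+\phi''_c)\big|\le36\varepsilon\qquad\text{for all }\phi,\phi',\phi''\in\mathbb R^n.\tag{10}$$

**Step 2: one active cell.** On the samples in cell $p$, write $g_p=u_e+\sigma_1t_1+\sigma_2t_2$ with $u_e=\phi_a+\phi'_b+\phi''_c$. The classical identity
$$u_+=\frac u2+\frac1\pi\int_0^\infty\frac{1-\cos\omega u}{\omega^2}\,d\omega$$
yields
$$\mathbb E_\sigma\,\sigma_1\sigma_2(u+\sigma_1t_1+\sigma_2t_2)_+=\frac1\pi\int_0^\infty\cos(\omega u)\,\frac{\sin(\omega t_1)\sin(\omega t_2)}{\omega^2}\,d\omega .$$
Combine this with (10), the AM–GM inequality, and $\int_0^\infty\omega^{-2}\sin^2(\omega t)\,d\omega=\pi|t|/2$. We obtain $C_p\le E_p+9\varepsilon(|t_1|+|t_2|)$.

For $i=1,2$, let $D_{p,i}$ be the difference quotient of $g$ between the two points $Sp+(1\pm1/n)e_{3+i}$. Since $g_p$ is additive, $|t_i|\le E_p+|D_{p,i}|/n$. As $\varepsilon\le1/18$,
$$C_p\le2E_p+\frac{9\varepsilon}n\big(|D_{p,1}|+|D_{p,2}|\big).\tag{11}$$

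**Step 3: slopes in active cells are small on average.** Fix all coordinates of $p$ except $p_{3+i}$, and restrict $g$ to the line through the resulting $k$ points $Sp$. The derivative of this restriction is a step function. Its absolute value and its total variation are both at most $\nu$.

If cell $p$ is active, then $|g(Sp)|\le\sqrt5\,n\nu$. Between $Sp$ and the corresponding point of the next active cell on the line, the mean derivative therefore has absolute value at most $6n\nu/S\le\nu/k$. Now $D_{p,i}$ is the mean derivative over a subinterval. So $|D_{p,i}|$ is at most $\nu/k$ plus the variation of the derivative on the open interval between the two points.

These intervals are disjoint, and the last active cell contributes at most $\nu$. Hence the sum of $|D_{p,i}|$ over the active cells on the line is at most $3\nu$, and
$$\mathbb E_p\big[\mathbf 1[p\text{ active}]\,|D_{p,i}|\big]\le3\nu/k .$$
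Together with (9) and (11), this gives
$$\mathbb E_pC_p\le\frac{(20+54)\varepsilon}{knR}\le\frac{4\cdot10^4\,\varepsilon}{\rho_0}.\qquad∎$$

### C.3 Proof of Theorem 4

Apply construction (3) to a system from Fact 1. Choose a rational $\beta$ with $\sqrt\varepsilon\le\frac32\beta\rho_0^\theta\le2\sqrt\varepsilon$, where $\theta\in\{2/3,1\}$ is as in (2).

If $F(s)\ge1-\varepsilon$, then $f_s$ has loss $2(1-F(s))\le2\varepsilon$. Thus $P_\beta\le2\varepsilon+2\sqrt\varepsilon$.

Suppose instead that $\max F\le\varepsilon$. A network with $\rho\ge\varepsilon^{-3/4}\rho_0$ has $\beta\Omega\ge\varepsilon^{1/2-3\theta/4}\ge1$. By Proposition 3(b), every other network has loss at least
$$1-\tfrac2Ny^Tf(X)\ge1-8\cdot10^4\varepsilon^{1/4}.$$
Taking $\varepsilon$ small enough in terms of $\zeta$ proves the claim.

Biases do not affect the argument. The decomposition into branches is unchanged, Section C.2 allows arbitrary first-layer offsets and a constant term in $g$, and an output bias has zero correlation with $y$. ∎

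### C.4 Proof of Theorem 5

Set $\varepsilon=1/(8\cdot10^4C)$. Let $X$ consist of the points (3) for all ordered triples of distinct indices in $[n]$. Then $N=O_C(n^{13})$.

Fix an even $t$, and take the system from Fact 2, with bias $F$ and $m$ variables. For each $m$-element set $I\subseteq[n]$, place a copy of this system on $I$. Let $\lambda_I^Tv$ be the average of $y_e\sigma_1\sigma_2\,v(x)$ over the samples (3) of that copy.

By Proposition 3(b), the function $\ell_I(v)=\frac12-\rho_0\lambda_I^Tv$ is nonnegative on $C\cdot\mathcal C_3(X)$, and hence on $\mathcal C'$. By Proposition 3(a), the points $v_s=f_s(X)/\rho_0$ lie in $\mathcal C'$ and satisfy $\ell_I(v_s)=\frac12-F(s_I)$.

Lemma 4 and Fact 3(a) show that every formulation of $\mathcal C'$ has size at least $c'(n/\log n)^{t/4}-1$, with $c'>0$ independent of $n$. The matrix $X$ does not depend on $t$, and $t$ is arbitrary. ∎

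## D Proofs of auxiliary results

### D.1 Proof of Lemma 1

(a) Make one branch for each neuron $j$ of the last hidden layer, copying $W_1,\dots,W_{L-2}$ into it. If $w_j$ is the $j$-th column of $W_{L-1}$, then $\sum_j\|w_j\|\,|(W_L)_j|\le\|W_{L-1}\|_F\|W_L\|_F$. So the norm does not increase.

It follows that every point of $\rho\,\mathcal C_L(X)$ is the output of a parallel network of norm at most $\rho$. Conversely, by homogeneity, a branch of norm $\rho_j$ is $\rho_j$ times a unit network, and $0\in\mathcal C_L(X)$.

(b) We may assume $\|w_m\|=1$ and $\bar c_m:=\max_j|c_{jm}|>0$. Give $W_1$ the columns $\sqrt{\bar c_m}\,w_m$, and set
$$(W_2)_{mj}=c_{jm}\sqrt{|\pi_j|/\bar c_m},\qquad(W_3)_j=\operatorname{sign}(\pi_j)\sqrt{|\pi_j|}.$$
The three squared Frobenius norms are at most $H$, $H\sum_j|\pi_j|$ and $\sum_j|\pi_j|$. A nonnegative output passes unchanged through further layers of width one and weight one. ∎

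### D.2 Proof of Lemma 2

**The sets.** We choose the sets so that, for $i\ne j$, no three points of $A_i\times A_j$ lie on a line that is not parallel to an axis. Add elements one at a time. A new element of $A_i$ that creates such a triple is determined by two existing elements of $A_i$ and three elements of some other $A_j$. This forbids at most $(r-1)k^5$ values. Fewer than $k$ values are already in $A_i$, so some value in $[rk^5]$ remains available.

**The approximation.** Affine functions are additive, and additive functions form a vector space. It therefore suffices to treat one neuron $(w^T\xi+b)_+$ with $\|w\|_\infty=1$ and obtain mean error at most $2rn/k^2$. Relabel the coordinates so that $1=|w_1|\ge|w_2|\ge\dots\ge|w_r|$.

On any cell, freezing all coordinates except the first gives an additive function with error at most $rn|w_2|$. This suffices if $|w_2|\le k^{-2}$, so assume $|w_2|>k^{-2}$.

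Call a cell *cut* if it meets the hyperplane $w^T\xi+b=0$. On a cell that is not cut, the neuron is affine and the error is zero. A cut cell satisfies $|Sw^Tp+b|\le rn$.

Fix $p_3,\dots,p_r$. If the indices of two cut cells differ by $u\in\mathbb Z^2\setminus\{0\}$, then
$$|w_1u_1+w_2u_2|\le\frac{2rn}S=\frac2{5rk^5}<k^{-2}.$$
Hence both $u_1$ and $u_2$ are nonzero. Suppose three cells are cut, and let $u,u'$ be the differences from the first of them. Then
$$|u_1u_2'-u_1'u_2|=\big|(w_1u_1+w_2u_2)u_2'-(w_1u_1'+w_2u_2')u_2\big|\le\tfrac45 .$$
This determinant is an integer, so it is zero. The three indices then lie on a line that is not parallel to an axis, contrary to the choice of the sets.

Thus at most a fraction $2/k^2$ of the cells is cut, and each cut cell has error at most $rn$. ∎

### D.3 Proof of Lemma 3

Any composition of consecutive layers of $f$ is $1$-Lipschitz and positively homogeneous. Hence $1-\Delta\le\|h_l(u_0)\|\le1$ for $l\le2$, and $\gamma\le1$.

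For $l\le3$, put $v_l=W_l^Tu_{l-1}$ and $E_l=W_l^T(I-u_{l-1}u_{l-1}^T)$. We have $\|v_l\|\ge\|W_l^Th_{l-1}(u_0)\|\ge1-\Delta$. Therefore
$$\|E_l\|_F^2=\|W_l\|_F^2-\|v_l\|^2\le2\Delta .$$

For $l\le2$, write $h_l(x)=t_lu_l+r_l$ with $r_l\perp u_l$. Then $t_0=\tau\ge0$ and $r_0=z$. Also $t_1,t_2\ge0$, because hidden activations have nonnegative entries. The preactivation of layer $l$ is
$$W_l^Th_{l-1}(x)=t_{l-1}v_l+E_lr_{l-1}.$$
For $l=1,2$, the vector $(t_{l-1}v_l)_+$ is a multiple of $u_l$. Since the ReLU is $1$-Lipschitz,
$$\|r_l\|\le\|E_lr_{l-1}\|\le\sqrt{2\Delta}\,\|r_{l-1}\|.$$
It follows that $\|E_3r_2\|\le(2\Delta)^{3/2}\|z\|$.

Finally, write $f(x)=G(W_3^Th_2(x))$, where $G$ is $1$-Lipschitz and positively homogeneous. When $L=3$, $G$ is the identity. Evaluating at $u_0$ gives $G(v_3)=\gamma$. Therefore
$$|f(x)-\gamma t_2|=|G(t_2v_3+E_3r_2)-G(t_2v_3)|\le(2\Delta)^{3/2}\|z\|,$$
and $t_2=u_2^Th_2(x)$. ∎
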